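\documentclass[final,5p,times,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{dsfont}
\usepackage[hidelinks]{hyperref}

\newcommand{\ind}[1]{\mathds{1}\!\left(#1\right)}
\newcommand{\pos}[1]{\left(#1\right)^{+}}
\newcommand{\Wmax}{W^{\max}}
\newcommand{\Cmax}{\widetilde{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\title{A Direct Proof of Certified Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inventory of critical items must meet its service level whatever the demand turns out to be. Hult, Zachariah and Stoica showed that this is achieved by adding a nonlinear integral term to any demand predictor. We give a proof of their theorem that consists of one inequality and one substitution into the stock equation. It needs no auxiliary lemma, case distinction or reformulation of the policy, and it covers exactly the rates and periods for which the theorem is true. The same argument proves the coverage guarantee for their cost forecasts. Two examples show why both results need a condition on their parameters.
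\end{abstract}

\maketitle

\section{Introduction}

Service-level guarantees in inventory control usually rest on a probabilistic model of the demand. Online conformal prediction offers a different type of guarantee, in which feedback from past errors controls the error frequency along every data sequence \cite{gibbs2021,angelopoulos2023}. It has been extended to general losses \cite{feldman2023}, to decisions \cite{lekeufack2024} and to multi-step forecasts \cite{wang2024}. Hult, Zachariah and Stoica \cite{hult2024} brought this approach to inventory systems. Their main result \cite[Theorem~2]{hult2024} states that an order policy with a tangent gain runs out of stock in at most a fraction $\alpha$ of $T$ periods, for any bounded demand and any predictor.

The proof in \cite{hult2024}, which is the only one we know of, follows the number of stockouts along a moving bound. It introduces error bound functions and their associated gains, and proves a lemma about them by induction with two cases. To apply the lemma, it rewrites the policy through a demand level defined by an infimum, and then rewrites the number of stockouts in terms of that level.

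In this letter, we show that all of these steps can be dropped. The service level fails only if stockout number $\lfloor\alpha T\rfloor+1$ occurs, and the order that would precede this stockout fills the inventory. The argument also gives the result on cost inference \cite[Theorem~3]{hult2024}. The policy and the prediction intervals are those of \cite{hult2024}; our contribution is the proofs and the parameter ranges that they yield.

\textbf{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\pos{x}$ for $x\vee0$, and $\ind{\cdot}$ for an indicator.

\section{Problem formulation}

The stock $X_t$ of a single item starts from $X_0\geq0$ and evolves as
\begin{equation}
  X_{t+1}=\pos{X_t+U_t-W_t}.
  \label{eq:dynamics}
\end{equation}
The order $U_t$ is a function of the data $\D_t$ available at time $t$: stock levels so far, past demands and any side information. The demand $W_t\in[0,\Wmax)$ is revealed afterwards. It is otherwise arbitrary and may react to the stock and the orders.

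A \emph{stockout} occurs at time $t\geq1$ if $X_t\leq0$, and
\[
  E_t=\sum_{\tau=1}^{t}\ind{X_\tau\leq0}
\]
counts these events. Given $\alpha\in[0,1]$ and an integer $T\geq1$, a policy is \emph{admissible} with service level $1-\alpha$ if every demand sequence yields
\begin{equation}
  \boxed{\frac1T\sum_{t=1}^{T}\ind{X_t>0}\;\geq\;1-\alpha}
  \label{eq:service}
\end{equation}
or, equivalently, $E_T\leq\alpha T$.

The second problem concerns the total operating cost $C^H_t$ of periods $t,\dots,t+H-1$, where $1\leq H\leq T$. This cost becomes known at time $t+H$, whereas an interval $\I_t$ for it must be issued at time $t$. With $N=T-H+1$ and $\beta\in[0,1]$, the intervals have \emph{coverage level} $1-\beta$ if
\begin{equation}
  \boxed{\frac1N\sum_{t=0}^{N-1}\ind{C^H_t\in\I_t}\;\geq\;1-\beta.}
  \label{eq:coverage}
\end{equation}
The criterion in \cite[eq.~(5)]{hult2024} has the same normalization and one more nonnegative term, $t=N$. It therefore follows from \eqref{eq:coverage}.

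\section{Method}

The induction in \cite{hult2024} is adapted from \cite[Proposition~2]{angelopoulos2023}. We look instead at the first error that the specification forbids. This is a standard device. Arguments of the same kind bound the calibration parameter in \cite[Lemma~4.1]{gibbs2021} and \cite[Lemma~1]{feldman2023}, where one must also allow for an overshoot and then convert the bound into an error rate. It is likewise known that an error quota can be enforced by switching to a safe output, as in the truncation rule of \cite[Section~2.2]{gui2026} and the controllers of \cite{liu2026}.

What we use here is that the policy of \cite{hult2024} already makes such a switch at one integer level, which is the same at all times. There is then no moving bound to follow and no overshoot to estimate.

\subsection{Admissible policy}

\begin{theorem}[cf.\ {\cite[Theorem~2]{hult2024}}]\label{thm:policy}
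Let $\alpha T\geq1$. Set $b(t)=\frac tT(\alpha T-2)+2$ and
\begin{equation}
  g_t(E)=\begin{cases}
    \tan\left(\frac\pi2\frac{E+1}{b(t)}\right) & \text{if } E+1<b(t),\\
    \infty & \text{otherwise.}
  \end{cases}
  \label{eq:gain}
\end{equation}
For every real-valued predictor $\widehat W$, the policy
\begin{equation}
  U_t=\pos{\widehat W(\D_t)-X_t+g_t(E_t)}\wedge(\Wmax-X_t)
  \label{eq:policy}
\end{equation}
is admissible with service level $1-\alpha$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\alpha T\rfloor+1$. For $0\leq t<T$, the number $b(t)$ lies between $2$ and $\alpha T$, so
\[
  b(t)\leq 2\vee\alpha T\leq k.
\]
Whenever $E_t=k-1$, the gain is therefore infinite, the order is $\Wmax-X_t$, and \eqref{eq:dynamics} gives
\[
  X_{t+1}=\Wmax-W_t>0.
\]
Hence there is no $k$th stockout by time $T$, that is, $E_T\leq\lfloor\alpha T\rfloor$. \qed
\end{proof}

\begin{remark}
The condition $\alpha T\geq1$ loses nothing. The statement in \cite{hult2024} displays no condition, but its proof uses a nondecreasing bound that runs from $2$ to $\alpha T$, and so requires $\alpha T\geq2$. For every pair with $\alpha T<1$ the statement is false (Section~\ref{sec:short}).
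\end{remark}

\begin{remark}
The gain \eqref{eq:gain} is that of \cite{hult2024}, with $\tan(\pi/2)=\infty$ written out. If $X_0>\Wmax$, formula \eqref{eq:policy} gives a negative first order. One may replace each order by its positive part; the last display of the proof then reads $X_{t+1}\geq\Wmax-W_t>0$.
\end{remark}

\begin{remark}
The running bound of \cite[Lemma~1]{hult2024} for this policy also follows. For any $j\geq1$, the same substitution shows that a $j$th stockout at time $s+1$ requires $j<b(s)$. If $\alpha T\geq2$, then $b$ is positive and nondecreasing, and taking $j=E_t$ gives $E_t<b(t)$ for all $t\leq T$ (trivially so if $E_t=0$).
\end{remark}

\subsection{Valid cost inference}

Call $\I_t$ a \emph{miss} if $C^H_t\notin\I_t$. Misses are observed with a delay, so the method of \cite{hult2024} also counts the pending intervals that could turn out to be misses.

\begin{theorem}[cf.\ {\cite[Theorem~3]{hult2024}}]\label{thm:cost}
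Suppose $C^H_t\in[0,\Cmax]$, where $\Cmax\leq\infty$, and let $c$ be any function with
\begin{equation}
  c(t)\leq\lfloor\beta N\rfloor+1,\qquad 0\leq t<N.
  \label{eq:budget}
\end{equation}
Given any nominal intervals $[L_t,R_t]$, define
\begin{equation}
  \I_t=\left[\pos{L_t-q_t},\;(R_t+q_t)\wedge\Cmax\right],
\end{equation}
where
\begin{equation}
  q_t=\begin{cases}
    \tan\left(\frac\pi2\left(2\frac{F_t+1}{c(t)}-1\right)\right) & \text{if } F_t+1<c(t),\\
    \infty & \text{otherwise,}
  \end{cases}
\end{equation}
and
\begin{equation}
\begin{split}
  F_t={}&\sum_{0\leq\tau\leq t-H}\ind{C^H_\tau\notin\I_\tau}\\
        &+\sum_{\pos{t-H+1}\leq\tau<t}\ind{\I_\tau\neq[0,\Cmax]}.
\end{split}
  \label{eq:pending}
\end{equation}
Then the intervals $\I_t$ have coverage level $1-\beta$.
\end{theorem}

\begin{proof}
Let $k=\lfloor\beta N\rfloor+1$, and suppose that $k-1$ of the intervals issued before some time $t<N$ are misses. A miss differs from $[0,\Cmax]$, so each of them is counted in one of the sums in \eqref{eq:pending}. Thus $F_t+1\geq k\geq c(t)$, which gives $q_t=\infty$ and $\I_t=[0,\Cmax]\ni C^H_t$. Hence there is no $k$th miss among $\I_0,\dots,\I_{N-1}$, and \eqref{eq:coverage} holds. \qed
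\end{proof}

\begin{remark}
The proof in \cite{hult2024} takes $c$ nondecreasing and uses $c(N)\leq\beta N$, which together imply \eqref{eq:budget}. Some such condition is needed (Section~\ref{sec:long}). The proof above includes $H=1$. It also makes no use of the increments of $F_t$, which can be negative when a pending interval turns out to cover.
\end{remark}

\section{Numerical examples}

The following examples concern only the conditions of the two theorems. Both can be checked by hand.

\subsection{Short period}\label{sec:short}

Take any $\alpha$ and $T$ with $\alpha T<1$. Let $\Wmax=2$, $X_0=0$, $\widehat W\equiv0$ and $W_0=1$. Since $b(0)=2$, the first order is $U_0=\tan(\pi/4)=1$. Then $X_1=0$, so $E_T\geq1>\alpha T$ and \eqref{eq:policy} is not admissible.

There is in fact no design freedom in this range. No stockout is allowed, and if $X_t+U_t<\Wmax$, the demand $W_t=X_t+U_t$ causes one. An admissible policy must therefore fill the inventory in every period.

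\subsection{Long cost horizon}\label{sec:long}

The function proposed in \cite[eq.~(8)]{hult2024}, with $\beta$ substituted for $\alpha$, is zero up to a burn-in time $T_*$ and thereafter equals
\begin{equation}
  c(t)=b_*+(\beta T-b_*)\frac{t-T_*}{T-T_*},
  \label{eq:schedule}
\end{equation}
where $0\leq b_*\leq\beta T$ and $0\leq T_*<T$. If $T$ is read as $N$ throughout, as the proof in \cite{hult2024} suggests, then \eqref{eq:budget} always holds.

If $T$ is kept, coverage can fail. Let $T=20$, $H=b_*=10$, $\beta=1/2$ and $T_*=0$, so that $N=11$ and $c(t)=10$ for $t\geq1$. Let $C^H_t=\Cmax=100$ and $[L_t,R_t]=[10,20]$ for all $t$. Since $\I_0=[0,100]$, we have $1\leq F_t+1\leq9$ for $t=1,\dots,9$. At these nine times $|q_t|\leq\tan(2\pi/5)<4$, and $\I_t$ is a miss. Even with the extra term $t=N$, the left side of \eqref{eq:coverage} is at most $3/11<1-\beta$.

The settings in the experimental section of \cite{hult2024}, where $\beta=0.05$, satisfy \eqref{eq:budget} under either reading. For $T=300$ and $H=10$, \eqref{eq:schedule} gives $c(t)\leq15=\lfloor\beta N\rfloor+1$. For $T=4032$, $H=b_*=48$ and $T_*=480$, it gives $c(t)<199.6$ for $t<N$, while $\lfloor\beta N\rfloor+1=200$.

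\section{Discussion}

We have derived both guarantees of \cite{hult2024} from one observation: after the last permitted error, the method takes an action that cannot fail. For the order policy, this proves admissibility on the exact range $\alpha T\geq1$.

The proofs use neither the finite values of the gains nor any monotonicity of $b$ and $c$. These choices govern how the permitted errors are spread over time, and thereby the operating costs and interval widths, about which we make no claim. In particular, the error bounds may adapt to the accuracy of the predictors, a possibility raised in \cite{hult2024}. Both proofs apply to data-dependent bounds, provided that $b(t)\leq\lfloor\alpha T\rfloor+1$ and \eqref{eq:budget} hold along the realized sequence.

\begin{thebibliography}{9}

\bibitem{gibbs2021}
I.~Gibbs and E.~J. Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

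\bibitem{angelopoulos2023}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani, ``Conformal PID control for time series prediction,'' arXiv:2307.16895, 2023.

\bibitem{feldman2023}
S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano, ``Achieving risk control in online learning settings,'' arXiv:2205.09095, 2022.

\bibitem{lekeufack2024}
J.~Lekeufack, A.~N. Angelopoulos, A.~Bajcsy, M.~I. Jordan, and J.~Malik, ``Conformal decision theory: Safe autonomous decisions from imperfect predictions,'' arXiv:2310.05921, 2023.

\bibitem{wang2024}
X.~Wang and R.~J. Hyndman, ``Online conformal inference for multi-step time series forecasting,'' arXiv:2410.13115, 2024.

\bibitem{hult2024}
L.~Hult, D.~Zachariah, and P.~Stoica, ``Certified inventory control of critical resources,'' arXiv:2405.15105, 2024.

\bibitem{gui2026}
Y.~Gui, R.~F. Barber, and C.~Ma, ``The cost of enforcing long-run coverage: A phase transition in online conformal prediction,'' arXiv:2611.21542, 2026.

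\bibitem{liu2026}
M.~Liu, ``The price of hard coverage constraints in online conformal prediction,'' arXiv:2611.22646, 2026.

\end{thebibliography}

\end{document}
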